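\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bI{\mathbf{I}}\def\bJ{\mathbf{J}}\def\bP{\mathbf{P}}
\def\va{\bm{a}}\def\vc{\bm{c}}\def\ve{\bm{e}}\def\vf{\bm{f}}\def\vg{\bm{g}}\def\vh{\bm{h}}
\def\vp{\bm{p}}\def\vr{\bm{r}}\def\vt{\bm{t}}\def\vu{\bm{u}}\def\vv{\bm{v}}\def\vw{\bm{w}}
\def\vx{\bm{x}}\def\vy{\bm{y}}\def\vz{\bm{z}}
\def\R{\mathbb{R}}\def\T{\mathrm{T}}\def\OPT{\mathrm{OPT}}

\begin{document}
\title{Fault Tolerant RBF Center Selection Is Approximable up to Dimension Three and Hard from Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how closely an efficient algorithm can approach the best Gaussian RBF network with $K$ centers under concurrent faults. The answer changes abruptly with the input dimension. Let $P_\beta$ be the open fault rate, let $\sigma_b^2$ be the variance of the multiplicative noise, and put $\kappa=(1+\sigma_b^2)/(P_\beta+\sigma_b^2)$. In dimension at most three, we give a deterministic quasi-polynomial algorithm that comes within a factor $1+\epsilon$ of the globally minimal error. It uses at most $K$ centers and makes no assumption on the data or the RBF width. In dimension four and above, a factor $\kappa+\epsilon$ is attainable in polynomial time, and every factor below $\kappa$ is NP-hard. Dimension three is critical: under the exponential time hypothesis, no polynomial-time algorithm beats $\kappa$ there, so quasi-polynomial time is necessary.
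\end{abstract}

\section{Introduction}\label{s1}

A radial basis function (RBF) network is specified by its centers and their weights. Fitting the weights is a least squares problem. The difficult task is to choose a small number $K$ of centers from the $N$ training inputs, and orthogonal least squares (OLS) \cite{chen} is the classical heuristic for it.

In a physical network, connections may break and weights may be perturbed. Leung and Sum \cite{ls} studied these two faults together. Centers have since been selected under this model by OLS \cite{lwf} and by an $l_1$ penalty \cite{wfhl}. Wang, Leung, So, Feng and Han \cite{source} imposed the limit of $K$ centers directly, and analyzed the convergence of their ADMM iteration to a stationary point. These works do not bound the gap between the trained network and the best network of the same size.

The task is a case of sparse ridge regression. For general matrices, sparse regression is NP-hard \cite{nat}, and a conditional barrier in terms of the condition number is known \cite{lmw}. Greedy selection and convex relaxations have guarantees that depend on the data \cite{dk,pwe,xd}. Stronger results need structure. For a matrix of rank $r\le K$, Yi and Li \cite{yl} obtain the ratio $K/(K-r+1)$. There are also approximation schemes for banded and related problems \cite{ghl,bc}, and exact methods on structured graphs under a margin condition \cite{bfgk}. An RBF matrix, even on planar data, can have numerical rank far above $K$, large treewidth and many nearly equal columns, all at once. On the other hand, hardness for general matrices says nothing about Gaussian matrices of low-dimensional data. To our knowledge, neither an approximation scheme nor a constant-factor hardness result was known for this problem in any fixed dimension $d\ge2$.

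In this paper, we determine the dimensions in which nearly optimal networks can be found. Fix any positive fault level, and let $\kappa$ be as in the abstract. There are three results.
(i). For $d\le3$, the ratio $1+\epsilon$ is attainable in time $\exp((\epsilon^{-1}\log N)^{O(1)})$ on every training set.
(ii). For $d\ge4$, every ratio below $\kappa$ is NP-hard. A simple polynomial-time method attains $\kappa+\epsilon$ in all dimensions.
(iii). For $d=3$, every ratio below $\kappa$ needs superpolynomial time under the exponential time hypothesis (ETH).
TABLE~\ref{tab} collects the consequences. At the three fault levels simulated in \cite{source}, $\kappa$ equals $100.5$, $50.5$ and $10.5$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}\hline
 & $d\le2$ & $d=3$ & $d\ge4$\\\hline
Polynomial time & open & $\kappa$ & $\kappa$\\\hline
Quasi-polynomial time & $1$ & $1$ & $\kappa$\\\hline
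\end{tabular}
\caption{Infimum of the attainable approximation ratios, assuming ETH.}\label{tab}
\end{table}

An informal count explains the number three. Nearly coincident centers share a weight and so reduce its fault penalty. A chain of $L$ clusters with $a$ centers each therefore acts as a wire: it carries an amplitude of order $a$, and a disagreement between its ends costs an error of order $a^2/L$. To influence a block of side $L$ that holds $L^d$ centers, the wire needs $a^2/L\approx L^d$. It then uses $aL\approx L^{(d+3)/2}$ centers, which is negligible against $L^d$ exactly when $d>3$. Our reduction builds such wires. Our algorithm rests on a proof that, for $d\le3$, only a polylogarithmic amount of information must be passed across a cut.

Section~\ref{s2} describes the model and the published results that we use. Section~\ref{s3} develops the algorithms, and Section~\ref{s4} proves their guarantees. The lower bounds occupy Section~\ref{s5}, and Section~\ref{s6} concludes.

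\section{Background}\label{s2}
\subsection{Notation}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\ve_i$ is a coordinate vector. A vector $\vz$ is $k$-sparse if its number $\|\vz\|_0$ of nonzero entries is at most $k$. Constants in $O(\cdot)$ may depend on the fault level. Running times count arithmetic operations. Convex programs are solved only approximately, by the ellipsoid method \cite{gls}.

\subsection{Center selection under concurrent faults}
An instance consists of samples $(\vx_i,y_i)\in\R^d\times\R$ for $1\le i\le N$, a width $s>0$, a budget $K$, and $M\le N$ candidate centers $\vc_j$ taken from the inputs. Let $\bm\phi_j\in\R^N$ have entries $\exp(-\|\vx_i-\vc_j\|^2/s)$. Note that $\|\bm\phi_j\|\ge1$.

As in \cite{ls,source}, a weight $w_j$ is implemented as $\tilde w_j=(1+b_j)\beta_jw_j$. Here $b_j$ has mean zero and variance $\sigma_b^2$, while $\beta_j$ is $0$ with probability $P_\beta$ and $1$ otherwise. All these variables are independent. We fix rational parameters with $P_\beta<1$ and $P_\beta+\sigma_b^2>0$. Define
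\[
\va_j=\frac{\bm\phi_j}{\|\bm\phi_j\|},\qquad z_j=(1-P_\beta)\|\bm\phi_j\|w_j,\qquad
\delta=\frac{P_\beta+\sigma_b^2}{1-P_\beta},\qquad \kappa=1+\frac1\delta ,
\]
and let $\bA$ have columns $\va_j$. The factor $(1+b_j)\beta_j$ has mean $1-P_\beta$ and variance $(1-P_\beta)(P_\beta+\sigma_b^2)$. Hence $N$ times the average training error over all faults is
\begin{equation}\label{F}
F(\vz)=\mathbb E\Big\|\vy-\sum_j\tilde w_j\bm\phi_j\Big\|^2=\|\vy-\bA\vz\|^2+\delta\|\vz\|^2 .
\end{equation}
Let $\OPT_k$ be the minimum of $F$ over $k$-sparse vectors. An algorithm has \emph{ratio} $\rho$ if it always returns a $K$-sparse $\vz$ with $F(\vz)\le\rho\,\OPT_K$.

We record two facts about a $k$-sparse $\vz$, valid whenever the columns have norm at most one. First, $\|\vy\|\le\|\vy-\bA\vz\|+\sqrt k\|\vz\|\le\sqrt{(1+k/\delta)F(\vz)}$, so
\begin{equation}\label{range}
\|\vy\|^2/(1+k/\delta)\le\OPT_k\le\|\vy\|^2 .
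\end{equation}
Second, if each column is changed by at most $\eta$, the new objective $F'$ satisfies
\begin{equation}\label{pert}
\big|\sqrt{F'(\vz)}-\sqrt{F(\vz)}\big|\le\eta\|\vz\|_1\le\eta\sqrt{k/\delta}\,\sqrt{F(\vz)} .
\end{equation}

\subsection{Tools}
\emph{Maurey's lemma} \cite{pisier}. A point in the convex hull of vectors of norm at most one is within $1/\sqrt G$ of an average of $G$ of them, with repetition allowed.

\emph{Uniform convexity} \cite{bcl}. For $1<q\le2$,
\begin{equation}\label{uc}
\|\vg\|_q^2+\|\vg'\|_q^2\ge2\Big\|\frac{\vg+\vg'}2\Big\|_q^2+\frac{q-1}2\|\vg-\vg'\|_q^2 .
\end{equation}

\emph{Label Cover.} An instance is a bipartite graph with edge set $E$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of the left vertex $u$ to that of $v$. For each fixed $\zeta>0$, Moshkovitz and Raz \cite{mr} reduce a 3SAT formula of size $n_0$, in polynomial time, to an instance with $|E|=n_0^{1+o(1)}$ and constant $|\Sigma|$; see also \cite[Theorem 10]{mrub}. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a fraction $\zeta$. Under ETH, such formulas cannot be decided in time $2^{o(n_0)}$ \cite{ipz}.

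\section{Development of the Algorithms}\label{s3}
\subsection{Center selection based on rounding}
We begin with a form of pipage rounding \cite{as}. This technique was also applied to sparse ridge regression in \cite{yl}.

\begin{lemma}\label{round}
Let $\bA$ be nonnegative with columns of norm at most one. Let $J$ be a subset of the support of $\vz$, and let $p_j\in(0,1]$ for $j\in J$. In polynomial time we can find $\hat\vz$, equal to $\vz$ outside $J$, with
\[
\|\hat\vz_J\|_0\le\sum_{j\in J}p_j+2m,\qquad
F(\hat\vz)\le F(\vz)+(\theta+\delta)\sum_{j\in J}z_j^2\Big(\frac1{p_j}-1\Big)
\]
in each of two cases: (a) $m=\theta=1$; (b) the columns in $J$ are divided into $m$ classes of diameter at most $\eta$, and $\theta=3\eta^2$.
\end{lemma}

\textbf{Proof:} In case (a), regard $J$ as one class. For $\vt\in[0,1]^J$, let $\vz(\vt)$ have entries $t_jz_j/p_j$ on $J$ and $z_j$ elsewhere. Put
\[
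\Psi(\vt)=F(\vz(\vt))+(\theta+\delta)\sum_{j\in J}(z_j/p_j)^2\,t_j(1-t_j).
\]
Start at $\vt=\vp$, where $\Psi$ equals the claimed bound. Suppose that a class has three fractional coordinates. We choose a nonzero direction on them that preserves $\sum t_j$, and write $\vh$ for the induced direction of $\vz(\vt)$.

In case (a), move two coordinates whose $z_j$ have the same sign. The two entries of $\vh$ have opposite signs and the columns are nonnegative, so $\|\bA\vh\|^2\le\|\vh\|^2$. In case (b), require also $\sum h_j=0$, so $\|\bA\vh\|^2\le\eta^2\|\vh\|_1^2\le3\eta^2\|\vh\|^2$.

Along this line, $\Psi$ has quadratic coefficient $\|\bA\vh\|^2-\theta\|\vh\|^2\le0$. So we can move until another coordinate is $0$ or $1$ without increasing $\Psi$. We stop with at most two fractional coordinates per class and return $\vz(\vt)$, for which $F\le\Psi$. $\blacksquare$

Case (a) gives two operations.
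\begin{itemize}
\item \emph{Sparsifying on $J$.} Take $p_j=\min\{1,|z_j|\}$. This leaves at most $\|\vz_J\|_1+2$ nonzero entries in $J$, and adds at most $(1+\delta)\|\vz_J\|_1$ to $F$.
\item \emph{Pruning.} If $\|\vz\|_0=k'>k\ge3$, take $p_j=(k-2)/k'$ on the support. The result is $k$-sparse, and $F$ is multiplied by at most $1+\kappa(k'/(k-2)-1)$.
\end{itemize}

The perspective relaxation \cite{pwe,xd} is the convex program
\begin{equation}\label{relax}
\min_{\vz,\ \vp\in[0,1]^M}\ \|\vy-\bA\vz\|^2+\delta\sum_jz_j^2/p_j\quad\text{s.t.}\quad\sum_jp_j\le k ,
\end{equation}
with $0/0=0$. Its value is at most $\OPT_k$. Applying Lemma~\ref{round} to its solution gives
\begin{equation}\label{rr}
\|\hat\vz\|_0\le k+2m,\qquad F(\hat\vz)\le(1+\theta/\delta)\OPT_k .
\end{equation}
By \eqref{range}, the error of the solver can be made negligible relative to $\OPT_k$.

\emph{Algorithm 1.} If $K\le2+4\kappa^2/\epsilon$, try all supports. Otherwise, solve \eqref{relax} with $k=K$, round by case (a), and prune to $K$ centers.

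\subsection{Localization}
For the second algorithm, pad the inputs to $d=3$ and rescale so that $s=1$. Let $n=\lceil C\epsilon^{-1}\log N\rceil$ for a large constant $C$, and let $R=\lceil\sqrt{\ln(nN)}\,\rceil$. Replace $A_{ij}$ by zero when $\|\vx_i-\vc_j\|>R$. Each column changes by at most $1/(n\sqrt N)$. By \eqref{pert}, $F$ changes by a factor $1\pm O(1/n)$, so we may work with the truncated matrix.

Divide space into cubic \emph{cells} of side $R$. Along each axis, number consecutively the \emph{layers} of cells that contain an input. Every row and column then has a position in $\{1,\dots,N\}^3$. Moreover, $A_{ij}=0$ unless the two positions differ by at most one in each coordinate.

Divide each cell into $m_0=(nR^2)^3$ cubes of side $1/(nR)$, and let the candidates in one such cube form a class. Let $\vc_j$ and $\vc_{j'}$ be in the same class. At inputs within $R+1$ of $\vc_j$, their kernel values have ratio $1+O(1/n)$. At all other inputs, both values are at most $e^{-R^2}$. Thus $\|\bm\phi_j-\bm\phi_{j'}\|=O(\|\bm\phi_j\|/n)$, and the columns of $\bA$ in a class have diameter $O(1/n)$.

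\subsection{A short list of weights for a separator}\label{list}
A \emph{slab} consists of $2L+4$ consecutive layers along one axis. Its two central layers have \emph{depth} $1$, the next two have depth $2$, and so on. Once the weights at depth $1$ are fixed, the problem splits into two independent problems, one on each side of the middle plane. We now construct a list of values for these weights.

Stack $\bA$ on $\bI$, and $\vy$ on $\bm0$. Give row $j$ of $\bI$ the depth of column $j$. Let $\bB$ and $\tilde\vy$ be the restrictions to rows of depth at most $L+1$ and columns of depth at most $L+2$. Let $\bP_t$ set to zero the entries of depth greater than $t$, in a vector indexed by either rows or columns. For $1\le t\le L$, put
\[
\bJ_t=\bB\bP_t-\bP_t\bB .
\]
An entry of $\bJ_t$ is $\pm B_{ij}$ if one of $i,j$ has depth $t$ and the other has depth $t+1$. All other entries vanish. The rows of $\bI$ contribute nothing, so the columns of $\bJ_t$ have norm at most one.

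Given $\mu\ge1$, define
\[
G=\Big\lceil\frac{\mu}{L^3}\Big\rceil,\qquad \varrho=\frac{2\mu}{L\sqrt G},\qquad q=1+\frac1{\ln(eN)},\qquad\omega=\frac{(q-1)\mu^2}{30G},
\]
and let $\mathcal H=\{\vg:\|\vg\|_1\le\mu,\ \|\tilde\vy-\bB\vg\|^2\le\mu\}$.

A \emph{hint} is a pair $(t,\bm\xi)$, where $\bm\xi$ is $2\mu/L$ times an average of $G$ vectors, each of them zero or a signed column of $\bJ_t$. A vector $\vg$ \emph{obeys} the hint if $\|\bJ_t\vg-\bm\xi\|\le2\varrho$.

Consider every sequence of at most $\mu^2/\omega$ hints, including the empty one. Minimize $\|\vg\|_q^2$, to additive accuracy $\omega$, over the vectors of $\mathcal H$ that obey all these hints, and add the result to the list. The ellipsoid method is run for a number of steps polynomial in $N$ and $G$. The sequence is skipped if no feasible point is found.

There are at most $L(2N+1)^G$ hints, and $\mu^2/\omega=O(G\log N)$. So the list is built in time $\exp(O(G^2\log^2N))$.

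\subsection{Center selection based on separators}
\emph{Algorithm 2} is recursive. A call receives a set of columns, a target $\vy$ and a budget $k$, which is capped at the number of columns. It returns zero if $\vy=\bm0$ or $k=0$. Let $\ell$ be the longest side, counted in layers, of the bounding box of the column positions. The call performs the first step that applies.

\textbf{S1} (Small budget). If $k\le nm_0(36n)^3$, try all supports.

\textbf{S2} (Dense budget). If $k\ge nm_0\ell^3$, solve \eqref{relax}, round by case (b), and prune to $k$ centers.

\textbf{S3} (Separation). Now $\ell>36n$. Put $L=\lfloor\ell/(12n)\rfloor$ and $\mu=4\kappa k/n$. Take $n$ disjoint slabs in the middle third of the longest side. They fit because $n(2L+4)\le5\ell/18\le\ell/3-2$. By \eqref{range}, one of $O(\log k)$ rescalings of $\vy$ has $k/4\le\OPT_k\le k$. For every such rescaling, every slab, every $\vg$ in its list, and all budgets with $k_1+k_2\le k+35\mu+2$, do the following.
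\begin{enumerate}
\item Fix the weights at depth $1$ to those of $\vg$.
\item Solve the two sides recursively with budgets $k_1$ and $k_2$. The target of a side is the restriction of $\vy-\bA\bP_1\vg$ to its rows.
\item Sparsify at depth $1$, prune the whole vector to $k$ centers, and undo the rescaling.
\end{enumerate}
Return the best vector found.

Choosing a cheap slab and guessing a separator are familiar from geometric approximation \cite{baker,arora,aw}. The difficulty here is that a separator may hold polynomially many centers. Their weights can be neither enumerated nor discarded, because they take part in large cancellations.

\section{Analysis of Global Approximation}\label{s4}

\begin{theorem}\label{upper}
Let $0<\epsilon<1$.
(a) In every dimension, Algorithm 1 has ratio $\kappa+\epsilon$, and it runs in polynomial time for fixed $\epsilon$.
(b) For $d\le3$, Algorithm 2 has ratio $1+\epsilon$ and runs in time $\exp((\epsilon^{-1}\log N)^{O(1)})$.
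\end{theorem}

Part (a) follows from \eqref{rr} and pruning, which give the ratio $\kappa(1+4\kappa/(K-2))$. Part (b) needs two propositions. The first says that any solution can be cheaply changed to agree with a member of the list.

\begin{proposition}\label{interface}
In the setting of Section~\ref{list}, suppose $\|\vz\|_1\le\mu/2$ and $\|\tilde\vy-\bB\vz\|^2\le\mu/2$. Then there are $\vg$ in the list and $\vv$ supported at depths at most $L$ such that
\[
\bP_1(\vz+\vv)=\bP_1\vg,\qquad\|\vv\|_1\le34\mu,\qquad\|\bB\vv\|\le32\sqrt\mu .
\]
\end{proposition}

\textbf{Proof:} We use an energy increment argument, in the style of \cite{fk}. We add hints one at a time, each with $\|\bJ_t\vz-\bm\xi\|\le\varrho$. Thus $\vz$ satisfies all constraints with slack. The feasible set contains a ball of inverse polynomial radius around $\vz$, so the ellipsoid method succeeds. Let $\vg$ be its current output, and let $\Psi$ be the current minimum of $\|\cdot\|_q^2$.

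Put $\vh=\vg-\vz$, and consider
\[
\min_{\vu}\ \sqrt\mu\,\|\bB(\bP_1\vh+\vu)\|+\|\vu\|_1 ,
\]
where $\vu$ is supported at depths $2,\dots,L$. If the minimum is at most $32\mu$, then $\vv=\bP_1\vh+\vu$ proves the proposition. Otherwise, convex duality gives a vector $\vr$ with
\begin{equation}\label{dual}
\|\vr\|\le\sqrt\mu,\qquad|(\bB^\T\vr)_j|\le1\ \text{ at depths }2,\dots,L,\qquad\lambda(\vh)>32\mu ,
\end{equation}
where $\lambda(\vf)=\vr^\T\bB\bP_1\vf$. We show that one more hint then raises $\Psi$ by at least $\omega$.

The functional $\lambda$ can be evaluated approximately at any depth. Indeed, let $\vf$ be a difference of two points of $\mathcal H$, so that $\|\vf\|_1\le2\mu$ and $\|\bB\vf\|\le2\sqrt\mu$. Write a subscript $[t]$ for restriction to depths $t$ and $t+1$. The identity $\bB\bP_1=\bJ_t+\bP_t\bB-\bB(\bP_t-\bP_1)$ and \eqref{dual} give
\begin{equation}\label{flux}
|\lambda(\vf)|\le\|\vr_{[t]}\|\,\|\bJ_t\vf\|+4\mu\qquad(1\le t\le L).
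\end{equation}
Also, for every vector $\vx$ there is a $t\le L$ with
\begin{equation}\label{avg}
\|\vr_{[t]}\|\le2\sqrt{\mu/L},\qquad\|\vx_{[t]}\|_1\le4\|\vx\|_1/L ,
\end{equation}
because each inequality fails for fewer than half of the values of $t$.

Apply \eqref{avg} to $\vx=\vz$. Then $\|\vz_{[t]}\|_1\le2\mu/L$, and Maurey's lemma gives a hint $(t,\bm\xi)$ with $\|\bJ_t\vz-\bm\xi\|\le\varrho$. Add this hint, and let $\vg'$ be any point that remains feasible. By \eqref{flux} and $\mu\le GL^3$,
\[
|\lambda(\vg'-\vz)|\le2\sqrt{\mu/L}\cdot3\varrho+4\mu\le16\mu .
\]
Hence $\lambda(\vg-\vg')>16\mu$. Now apply \eqref{avg} to $\vx=\vg-\vg'$, and use \eqref{flux} at the resulting depth. We obtain
\[
16\mu<8\sqrt G\,\|\vg-\vg'\|_1+4\mu .
\]
By the choice of $q$, it follows that $\|\vg-\vg'\|_q\ge\|\vg-\vg'\|_1/e\ge\mu/(e\sqrt G)$. The midpoint of $\vg$ and $\vg'$ was feasible before the new hint. Since $4e^2<30$, inequality \eqref{uc} yields
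\[
\|\vg'\|_q^2\ge2\Psi+2\omega-\|\vg\|_q^2\ge\Psi+\omega .
\]
The minimum never exceeds $\|\vz\|_q^2\le\mu^2/4$. So the process stops after fewer than $\mu^2/\omega$ hints. $\blacksquare$

\begin{proposition}\label{step}
If its recursive calls have ratio $\rho\ge1$, then a call of Algorithm 2 has ratio $(1+O(1/n))\rho$.
\end{proposition}

\textbf{Proof:} Step S1 is exact. In S2 there are at most $m_0\ell^3\le k/n$ classes, and $\theta=O(1/n^2)$. The claim follows from \eqref{rr} and pruning.

In S3, take the correct rescaling and an optimal $k$-sparse $\vz$. Then $\mu=O(\OPT_k/n)$. Since $F(\vz)\le k$,
\[
\|\vz\|_1\le k/\sqrt\delta\le\kappa k,\qquad\|\vy-\bA\vz\|^2+\|\vz\|^2\le\kappa k .
\]
One of the $n$ slabs contributes at most $2\kappa k/n=\mu/2$ to the sum of these two quantities. Apply Proposition~\ref{interface} to the restriction of $\vz$ to this slab.

Adding $\vv$ changes only terms of $F$ that correspond to rows of $\bB$. Therefore $F(\vz+\vv)\le\OPT_k+33^2(1+\delta)\mu$. Now sparsify $\vz+\vv$ at depths $2,\dots,L$, where its $l_1$-norm is at most $35\mu$. The result agrees with $\vg$ at depth $1$, has at most $k+35\mu+2$ other nonzero entries, and has error $\OPT_k+O(\mu)$.

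The algorithm tries this $\vg$ and the corresponding budgets. The recursive calls thus produce a vector with error at most $\rho(\OPT_k+O(\mu))$. Since $\|\vg\|_1\le\mu$, sparsifying at depth $1$ adds $O(\mu)$ to the error and leaves $k(1+O(1/n))$ centers in total. Pruning costs a further factor $1+O(1/n)$. $\blacksquare$

\textbf{Proof of Theorem~\ref{upper}(b):} Each recursive step multiplies the volume of the bounding box by at most $2/3$, so there are $O(\log N)$ levels. Including the truncation, the ratio is $(1+O(1/n))^{O(\log N)}$. This is at most $1+\epsilon$ when $C$ is large.

In S3 we have $\mu\le4\kappa m_0\ell^3$ and $L\ge\ell/(24n)$. Hence $G=O(m_0n^3)$, whatever the value of $\ell$. This is where $d\le3$ is essential. The work in one call and its number of recursive calls are therefore at most $\exp((\epsilon^{-1}\log N)^{O(1)})$. Raising this bound to the power $O(\log N)$ preserves its form. $\blacksquare$

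\section{Analysis of Hardness}\label{s5}

\begin{theorem}\label{lower}
Fix $\rho<\kappa$. The following hold even when all inputs are distinct, all inputs are candidates, and all labels are $0$ or $1$.
(a) For every fixed $d\ge4$, attaining ratio $\rho$ is NP-hard.
(b) For $d=3$ and every $c<3/2$, ETH rules out ratio $\rho$ in time $\exp(O((\log N)^c))$.
\end{theorem}

Padding with zero coordinates lets us assume $d\in\{3,4\}$. We encode Label Cover as a linear system, lay the system out as an idealized network, and then realize that network by Gaussians. Auxiliary symbols from the last two sections are reused. Fix a small $\epsilon<1/(4\sqrt\kappa)$ with $1/\epsilon$ an integer. All instances are assumed to be sufficiently large.

\subsection{A linear system}
The encoding follows Arora, Babai, Stern and Sweedyk \cite{abss}.

\begin{lemma}\label{system}
From a formula of size $n_0$ we can build, in polynomial time, a linear system in unknowns $u_j$ and an integer $k$. The system has $\nu=Qk=n_0^{1+o(1)}$ \emph{marked} variables, where $Q$ depends only on $\epsilon$. Its total number of variables and equations is $n=O(\nu)$. Each equation has at most three variables, coefficients $\pm1$, and right side $0$ or $1$. Moreover:
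\begin{itemize}
\item If the formula is satisfiable, there is a $0/1$ solution with exactly $k$ marked ones.
\item Otherwise, suppose that $\vu$ satisfies each equation within $1/n$ and that $\sum_{j\text{ marked}}|u_j|\le k/\epsilon$. Then the marked entries with $|u_j|\le\epsilon$ have $\sum|u_j|\ge(1-3\epsilon)k$.
\end{itemize}
\end{lemma}

\textbf{Proof:} Take Label Cover with $\zeta=\epsilon^5/33$ and no isolated vertices, and let $Q=|\Sigma|$. Give each vertex $v$ a vector of unknowns $\vx_v\in\R^\Sigma$. For each edge $e=(u,v)$, impose
\[
\sum_{a'}x_{v,a'}=1,\qquad\sum_{a\in\pi_e^{-1}(a')}x_{u,a}=x_{v,a'}\quad(a'\in\Sigma).
\]
For each edge, also add one marked copy of $\vx_u$ and $1/\epsilon$ marked copies of $\vx_v$, tied to the originals by equations. Put $k=(1+1/\epsilon)|E|$. Split long equations by introducing partial sums. The indicator vectors of a satisfying labeling give the first claim.

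For the second claim, the unsplit equations hold within $O(Q/n)$, and the mean of $\|\vx_u\|_1$ over the edges is at most $2/\epsilon^2$. Call an edge peaked if $\|\vx_v\|_\infty\ge\epsilon/2$. Suppose that at least a fraction $\epsilon$ of the edges are peaked. By Markov's inequality, at least a fraction $\epsilon/2$ are peaked and have $\|\vx_u\|_1\le4/\epsilon^3$.

Label each right vertex by an entry of largest magnitude. Give each left vertex $u$ the label $a$ with probability proportional to $|x_{u,a}|$, or any label if $\vx_u=\bm0$. Each of these edges is satisfied with probability at least $(\epsilon/4)(\epsilon^3/4)$. So some labeling satisfies a fraction $\epsilon^5/32>\zeta$, a contradiction.

On an edge that is not peaked, each copy of $\vx_v$ has entries of magnitude at most $\epsilon$, and their sum is at least $1-\epsilon$. These copies contribute at least $(1-\epsilon)^2|E|/\epsilon\ge(1-3\epsilon)k$. $\blacksquare$

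\subsection{The layout}
Let $b$ be a large constant perfect square, chosen after $\epsilon$ and $Q$. Let $L=2^h=n^{O(1)}$ be sufficiently large, and put
\[
V=L^d,\qquad T=kbV,\qquad H=\begin{cases}\lceil\nu^{1/3}\rceil,&d=3,\\2,&d=4.\end{cases}
\]
We draw a \emph{skeleton} of axis-parallel segments with integer endpoints. When $d=4$, a point written with three coordinates has fourth coordinate zero. The skeleton has three parts.

\emph{Crossbar.} Variable $j$ has the terminal $\vt_j=(o_j,o_j,o_j)$, where $o_j=10Hj$. Its bus runs from $\vt_j$ to $(-40Hn,o_j,o_j)$. Equation $i$ is located at $(-30Hi,0,0)$. Its variables receive different values $x\in\{-30Hi,\,-30Hi\pm10H\}$, and variable $j$ is joined to it by the path
\[
(x,o_j,o_j)\to(x,o_j,0)\to(x,0,0)\to(-30Hi,0,0).
\]
Segments of length zero are omitted, and buses are subdivided where paths leave them.

\emph{Trees.} We use H-trees \cite{mead} with widened corridors. Put $a_t=80t^2+a_1+\dots+a_{t-1}$, so that $a_t=\Theta(2^t)$. The tree $\mathcal T_0$ is a point. To draw $\mathcal T_t$, start at its root and draw two segments of length $a_t$ in the directions $\pm\ve_1$. From their ends, draw segments of the same length in the directions $\pm\ve_2$, and continue up to $\pm\ve_d$. These segments have \emph{stage} $t$. Root a copy of $\mathcal T_{t-1}$ at each of the $2^d$ final ends. Then $\mathcal T_h$ has $V$ leaves, and $\mathcal T_{t-1}$ lies within $l_\infty$-distance $a_t-80t^2$ of its root.

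\emph{Stems.} Put $D=4a_{h+1}=\Theta(L)$, with $L$ so large that all $o_j\le D/8$. Give the marked variables distinct triples $(i_1,i_2,i_3)$ of odd integers between $3$ and $O(\nu^{1/3})$. The stem of a marked variable $j$ is the path through the points $\vt_j+D\vx$, where $\vx$ runs through
\[
(0,0,0),\quad(i_1,0,0),\quad(i_1,0,i_3-1),\quad(i_1,i_2,i_3-1),\quad(i_1,i_2,i_3).
\]
A copy of $\mathcal T_h$ is rooted at its end.

Give each segment a \emph{step} $\eta$. It is $H$ on the first three segments of a stem, $\min\{H,2t^2\}$ at stage $t$, and $2$ elsewhere. For $d=3$ we have $2h^2\le H$, so the step at stage $t$ is $2t^2$.

\begin{lemma}\label{clear}
A segment with step $\eta$ is at distance at least $10\eta$ from every segment with which it shares no endpoint.
\end{lemma}

\textbf{Proof:} The crossbar has no crossings and lies on a grid of spacing $10H$. Its paths have first coordinate at most $-20H$, whereas stems and trees have positive first coordinate.

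Two stem or bus segments of different variables $j,j'$ both keep some one of the first three coordinates constant. The two values are congruent to $o_j$ and $o_{j'}$ modulo $D$, so they differ by at least $10H$. For segments of one stem and its own bus, the claim is immediate. Each of the first three segments of a stem has a constant coordinate within $D/8$ of an even multiple of $D$. It is therefore at least $D/2$ from all trees. The same bound holds for the crossbar. The last segment of a stem, and its tree, are at least $D/2$ from all other trees.

Within $\mathcal T_t$, the segments of stage $t$ lie on a grid of spacing $a_t$. Each copy of $\mathcal T_{t-1}$ is at least $80t^2$ from the other copies, and from the segments of stage $t$ that do not end at its root. Finally, the segment entering the root of a copy of $\mathcal T_t$, $t\ge1$, has constant first coordinate. All segments of that copy, except the two at its root, differ from it in this coordinate by at least $80t^2\ge20(t+1)^2$. $\blacksquare$

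\subsection{The idealized network}
The network consists of \emph{sites}, where errors are measured, and \emph{nodes}, where centers may be placed.

Each equation point is a site, and every other segment endpoint is a node. On each segment, place \emph{wire sites} at interior integer points, including the two points at distance one from its ends. Use gaps at most $\eta$ and $O(\text{length}/\eta)$ sites. An endpoint node is adjacent to the sites at distance one. Midway between consecutive sites of a segment, place a node adjacent to both. Every wire site is then adjacent to exactly two nodes.

Attach a \emph{fan} to each leaf $\vc$ of each copy of $\mathcal T_h$. It has $b$ \emph{rim sites}, equally spaced on the unit circle around $\vc$ parallel to the $(\ve_1,\ve_2)$-plane. It has one \emph{hub site} at $\vc\pm\ve_d$, on the side away from the segment of $\vc$. The leaf is adjacent to all these sites. Midway between the hub and each rim site lies a \emph{fan node}, adjacent to those two sites.

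For a site $p$ and a node $c$, put $\alpha_{pc}=b$ if they are a hub and its leaf. Put $\alpha_{pc}=1$ for all other adjacent pairs, and $\alpha_{pc}=0$ otherwise. The label $y_p$ of an equation site is the right side of its equation. All other labels are zero. Let $\Gamma$ be the number of crossbar sites, which is $n^{O(1)}$ and independent of $L$. Each site has the following \emph{mass} $m_p$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Rim & Hub & Stage $t$ segment with $\ell$ sites & Stem with $\ell$ sites & Crossbar\\\hline
$1$ & $b^{-1/2}$ & $b^{3/2}t^22^{dt}\ell$ & $b^{3/2}V\ell$ & $n^3\Gamma T$\\\hline
\end{tabular}
\end{center}

Put $\Omega_c=\sum_pm_p\alpha_{pc}^2$. A fan node holds one candidate center, and a skeleton node holds $\lceil\sqrt{\Omega_c}\,\rceil$. If these candidates have weights $w_{c,i}$ with sum $W_c$, the \emph{ideal error} is
\[
E_0=\sum_pm_p\Big(y_p-\sum_c\alpha_{pc}W_c\Big)^2+\delta\sum_c\Omega_c\sum_iw_{c,i}^2 .
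\]
Let $K_0$ be the number of candidates on the skeleton. The budget is $K=T+K_0$. In the next two propositions, $o(1)$ tends to zero as $b\to\infty$, uniformly in the instance.

\begin{proposition}\label{budget}
$K_0=O(Qb^{-1/4}T)$. In particular, $K=(1+o(1))T$.
\end{proposition}

\textbf{Proof:} Each skeleton site has at most three adjacent nodes, and a fan adds $b+b^{3/2}$ to $\Omega_c$ at its leaf. Therefore $K_0=O(\nu Vb^{3/4}+\sum_p\sqrt{m_p})$, where $p$ runs over the skeleton sites.

One tree has $O(V2^{-dt})$ segments of stage $t$. If each has at most $\ell_t$ sites, the tree contributes
\[
O\Big(b^{3/4}V\sum_{t=1}^ht\,\ell_t^{3/2}\,2^{-dt/2}\Big).
\]
For $d=4$ we have $\ell_t=O(2^t)$, and the terms are $O(t2^{-t/2})$. For $d=3$ we have $\ell_t=O(2^t/t^2)$, and the terms are $O(t^{-2})$. In both cases the sum is bounded.

A stem has $\ell=O(\nu^{1/3}L/H+L)$ sites. If $L\ge\nu$, then $\ell^3=O(V)$ in both dimensions. The stem thus contributes $b^{3/4}\sqrt{V\ell^3}=O(b^{3/4}V)$. The crossbar contributes $\sqrt{n^3\Gamma^3kbV}$, which is at most $V$ for a large enough polynomial $L$. The total is $O(\nu Vb^{3/4})=O(Qb^{-1/4}T)$. $\blacksquare$

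Removing the equation sites splits the skeleton into one acyclic component per variable. Give each terminal the sign $+1$, and give opposite signs to the two nodes adjacent to a wire site. Define the \emph{potential} of a skeleton node as its sign times $W_c$. Up to sign, the residual at a wire site is then the difference of two potentials.

On each path to an equation, gaps of $1$ and $2$ allow either parity for the number of sites. We choose the parity so that the sign of the last node is the coefficient of its variable in that equation.

\begin{proposition}\label{gap}
If the formula is satisfiable, some $K$-sparse weights have $E_0\le(\delta+o(1))T$. Otherwise, all $K$-sparse weights have
\[
E_0\ge\big((1+\delta)(1-3\epsilon)^2-2\epsilon\sqrt\kappa-o(1)\big)T .
\]
\end{proposition}

\textbf{Proof:} Consider a fan $g$ whose leaf has potential $v_g$. Let $\vx_g\in\R^b$ be the weights of its fan nodes, multiplied by minus the sign of the leaf, and let $\bar x_g$ be their mean. Its sites and fan nodes contribute
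\begin{equation}\label{fan}
\sum_{i=1}^b(x_{g,i}-v_g)^2+b^{3/2}(\bar x_g-v_g)^2+\delta(1+b^{-1/2})\|\vx_g\|^2\ \ge\ (1+\delta)\|\vx_g\|^2-b\bar x_g^2 .
\end{equation}

Suppose first that $\vu$ is the $0/1$ solution of Lemma~\ref{system}. Give potential $u_j$ to every skeleton node of variable $j$, dividing $W_c$ equally among its candidates. Put $x_{g,i}=u_j$ in all its fans. Every residual vanishes, and exactly $T$ fan nodes are used. A skeleton node has fault penalty at most $\delta\sqrt{\Omega_c}$. Hence $E_0\le\delta K_0+\delta(1+b^{-1/2})T$.

Now suppose that the formula is unsatisfiable. We may assume $E_0\le(1+\delta)T$. Let $u_j$ be the potential at $\vt_j$. By the Cauchy--Schwarz inequality, the absolute residuals on the crossbar sum to at most $\sqrt{(1+\delta)/n^3}\le1/n$. So $\vu$ satisfies each equation within $1/n$.

A chain of $\ell$ wire sites of mass $m$, with potential difference $\Delta$ between its ends, contributes at least $m\Delta^2/\ell$ to $E_0$. This is $b^{3/2}V\Delta^2$ for a stem, and $b^{3/2}t^22^{dt}\Delta^2$ for a segment of stage $t$. For a fan $g$ of variable $j(g)$, the Cauchy--Schwarz inequality gives
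\[
(v_g-u_{j(g)})^2\le\Big(1+d\sum_{t\ge1}t^{-2}\Big)\Big(\Delta_{\rm stem}^2+\sum_et_e^2\Delta_e^2\Big),
\]
where $e$ runs over the tree segments leading to $g$, and $t_e$ is the stage of $e$. A stem leads to $V$ fans, and a segment of stage $t$ leads to at most $2^{dt}$. Summing over $g$, and using the middle term on the left of \eqref{fan}, we get
\begin{equation}\label{rigid}
\sum_g(\bar x_g-u_{j(g)})^2=O(b^{-3/2}E_0)=o(1)\,kV,\qquad\sum_g|\bar x_g-u_{j(g)}|=o(1)\,kV .
\end{equation}
The second estimate follows from the first because there are $QkV$ fans.

Sparsity gives $b\sum_g|\bar x_g|\le\sqrt{KE_0/\delta}\le\sqrt{\kappa KT}$. With \eqref{rigid}, this shows that
\[
\sum_{j\text{ marked}}|u_j|\le(\sqrt\kappa+o(1))k\le k/\epsilon .
\]
So Lemma~\ref{system} applies. Let $\mathcal G$ be the set of fans with $|u_{j(g)}|\le\epsilon$. By the lemma and \eqref{rigid},
\[
b\sum_{g\in\mathcal G}|\bar x_g|\ge(1-3\epsilon-o(1))T,\qquad
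b\sum_{g\in\mathcal G}\bar x_g^2\le2b\sum_{g\in\mathcal G}u_{j(g)}^2+o(1)T\le(2\epsilon\sqrt\kappa+o(1))T .
\]
Sparsity also gives $\sum_{\mathcal G}\|\vx_g\|^2\ge(b\sum_{\mathcal G}|\bar x_g|)^2/K$. Summing \eqref{fan} over $\mathcal G$ completes the proof. $\blacksquare$

\subsection{Realization by Gaussian basis functions}
We represent a mass by many training inputs. These inputs are candidates too, so we must make them useless as centers. To do so, we put a much larger group with label zero, called a \emph{shield}, next to each site. From here on, constants may depend on $b$ and $\epsilon$.

\begin{proposition}\label{real}
In time $N^{O(1)}$ we can construct a training set in $\R^d$, a width $s$ and a number $Z$ such that $\log N=O(H^2\log n)$ and, with all inputs as candidates,
\[
\OPT_K=(1\pm O(1/n))\,Z\min_{\|\vw\|_0\le K}E_0 .
\]
\end{proposition}

\textbf{Proof:} \emph{Distances.} Each node $c$ has a common distance $r_c\in[1/2,H/2]$ to its adjacent sites. We claim that every other site is at distance at least $r_c+\gamma$, for a constant $\gamma=\gamma(b)>0$. By Lemma~\ref{clear}, it suffices to examine sites on the same segment, on segments sharing an endpoint with it, and in a fan at one of its endpoints.
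\begin{itemize}
\item For an endpoint node, $r_c=1$ and the other sites are at distance at least $2$.
\item For a midpoint between two wire sites, every other such site projects onto the line of the segment at least one unit outside the gap.
\item For a node next to an equation site, $r_c=1/2$ and the other sites are at distance at least $\sqrt5/2$.
\item For a fan node, $r_c^2=1/2$. The other rim sites have squared distance at least $1/2+1-\cos(2\pi/b)$, and skeleton sites have distance at least $3/2$.
\end{itemize}

\emph{Shields.} Fix $\tau\le1/3$ sufficiently small compared with $\gamma$. Let $1/s=\lceil C\ln n\rceil$, where the constant $C$ is chosen last. We may assume $s\ln b\le\tau^2$.

Move each skeleton site by $\tau$ in a coordinate direction perpendicular to the segments through it. For an equation site, $\ve_3$ is such a direction. Place its shield a further $\tau$ in the same direction. Move each rim site radially to distance $\sqrt{1+\tau^2}$ from its leaf, and each hub to distance $\sqrt{1+\tau^2-s\ln b}$. Place their shields a further $\tau$ radially outward, and keep the fan nodes at the midpoints. There are now radii $\rho_c\le H$ with
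\begin{equation}\label{geom}
\begin{aligned}
\|\vc-\vp\|^2&=\rho_c^2-s\ln\alpha_{pc}&&\text{for each adjacent site }\vp,\\
\|\vc-\vx\|^2&\ge\rho_c^2+3\tau^2&&\text{for each other site, and each shield, }\vx .
\end{aligned}
\end{equation}
Indeed, for a skeleton node take $\rho_c^2=r_c^2+\tau^2$. For a fan node, take half the distance between its two sites. The shield of an adjacent skeleton site gives equality in the second line. For an adjacent rim or hub site, $\vp-\vc$ has radial component at least $1/2$, so the shield has squared distance at least $\rho_c^2+\tau$. All other cases follow from the margin $\gamma$, because points and radii have moved by $O(\tau)$.

\emph{Training set.} Let $Z=\Theta(e^{2(H^2+1)/s})$ be a multiple of $b$. Put $Zm_p$ inputs with label $y_p$ at each site. Put $\Theta(Ze^{4\tau^2/s})$ inputs with label zero at each shield. Put one input with label zero at each node for each of its candidates. The masses, $K$, and the numbers of sites and node candidates are all $n^{O(1)}$, with exponents independent of $C$. In particular, $\log N=O(H^2\log n)$.

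Consider the Gaussian centered at a node $c$. By \eqref{geom}, its value at an adjacent site $p$ is $\alpha_{pc}e^{-\rho_c^2/s}$. Its squared norm on these rows is $Z\Omega_ce^{-2\rho_c^2/s}$, where $\Omega_c\ge1$. Its squared norm on all other rows is at most $n^{O(1)}Ze^{-2(\rho_c^2+\tau^2)/s}$. For sites and shields this follows from \eqref{geom}. For the rows at nodes it follows from the choice of $Z$.

Next consider a Gaussian centered at a site or a shield. A shield lies within distance $\tau$, so its squared norm on the shield rows is at least a constant times $Ze^{2\tau^2/s}$. On all other rows it is at most $n^{O(1)}Z$.

Define $\bA'$ by restricting each node column to the rows at its adjacent sites, restricting every other column to the shield rows, and normalizing. Corresponding columns of $\bA$ and $\bA'$ differ by at most $n^{O(1)}e^{-\tau^2/s}$. This is below $1/(nK)$ when $C$ is large.

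With $z_{c,i}=\sqrt{Z\Omega_c}\,w_{c,i}$, the objective \eqref{F} for $\bA'$ equals $ZE_0$ plus nonnegative terms. These terms involve only the weights at sites and shields, and vanish when those weights are zero. The proposition now follows from \eqref{pert}.

Finally, move the inputs by at most $N^{-C'}$, for a large constant $C'$, so that they are distinct and have rational coordinates of $O(\log N)$ bits. Since $\|\bm\phi_j\|\ge1$, this changes each normalized column by less than $1/(nK)$. $\blacksquare$

\textbf{Proof of Theorem~\ref{lower}:} Choose $\epsilon$ small and then $b$ large. The quotient of the two bounds in Proposition~\ref{gap} then exceeds $\rho$, because it approaches $(1+\delta)/\delta=\kappa$. By Proposition~\ref{real}, an algorithm with ratio $\rho$ decides the formula.

For $d=4$ we have $H=2$, so $N$ is polynomial in $n_0$. This proves (a). For $d=3$ we have $\log N\le n_0^{2/3+o(1)}$. The reduction, followed by an algorithm as in (b), would decide the formula in time $2^{o(n_0)}$, contrary to ETH. $\blacksquare$

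\section{Conclusion}\label{s6}
We have studied the distance between efficiently computable and globally optimal RBF networks under concurrent faults. Assuming ETH, a quasi-polynomial approximation scheme exists exactly when the input dimension is at most three. From dimension three onward, the polynomial-time threshold is $(1+\sigma_b^2)/(P_\beta+\sigma_b^2)$, and from dimension four onward this needs only $\mathrm P\ne\mathrm{NP}$. The lower bounds cover OLS, $l_1$ methods, and ADMM run for polynomially many iterations.

These are worst-case results on the average training error. Algorithm 2 has a large exponent and is not intended for practical use, and the hard training sets have very uneven density. We have not decided whether dimensions one and two admit a polynomial-time scheme on all data, or whether nearly uniform data admit one in every fixed dimension.

\end{document}
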